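# The Minimal Order of a Noise-Tolerant Extended Subspace Observer for Generic Autonomous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many modes the extended subspace observer, an extended Kalman–Bucy filter of rank $k$, has to correct in order to tolerate noise. Smooth autonomous systems with a nonzero linear output are considered near a compact chain transitive set. For almost every vector field, the gain from small process and measurement noise to the estimation error can be finite if and only if the tangent dynamics has a uniformly contracted, dominated bundle of codimension at most $k$. In that case, local uniform exponential convergence is proven for almost every initial covariance, without assumptions on the observer trajectory. The threshold can exceed the number of non-negative Bohl exponents along every trajectory: for each $n\ge5$, there is an attractor in $\mathbb R^n$ on which these exponents suggest $k=3$, whereas $k=n$ is required.

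## 1. Introduction

Chaotic models often have many states but only a few unstable directions. Data assimilation algorithms exploit this by correcting the estimate only in a $k$-dimensional subspace that is transported by the linearized dynamics. The choice of $k$ fixes the computational cost, and it also decides whether the algorithm works.

This work considers systems

$$\dot x=f(x)+w,\qquad y=Cx+v, \tag{1}$$

with $f\in C^\infty(\mathbb R^n,\mathbb R^n)$, a constant matrix $C\in\mathbb R^{p\times n}$, process noise $w$ and measurement noise $v$. The state is estimated by the *extended subspace observer of order $k$* of Tranninger, Seeber, Steinberger, Horn and Pötzsche [15]. With a constant weight $g>0$, it reads

$$\dot{\hat x}=f(\hat x)+PC^{\mathsf T}(y-C\hat x), \tag{2a}$$

$$\dot P=AP+PA^{\mathsf T}-PC^{\mathsf T}CP+g\Pi,\qquad A=Df(\hat x). \tag{2b}$$

Here, $P$ is positive semidefinite of rank $k$, $1\le k\le n$, and $\Pi$ is the orthogonal projection onto its image. For $k=n$, this is the extended Kalman–Bucy filter. The goal is to find the smallest $k$ for which the error $e=x-\hat x$ stays proportional to the noise.

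### 1.1. Related Work and Contribution

Assimilation in the unstable subspace [16] chooses $k$ as the number of non-negative Lyapunov exponents. This choice is supported by results for linear systems without model error [2] and for nonlinear systems without noise [6].

Results with noise rely on uniform growth rates. González-Tokman and Hunt [8] prove accuracy of ensemble filters for uniformly hyperbolic systems. Grudzien, Carrassi and Bocquet [9] bound the uncorrected errors of linear systems under a strong form of partial hyperbolicity, and they observe that transient instabilities can make these errors large.

In [15], Lyapunov exponents are replaced by the upper Bohl exponents of the continuous QR decomposition. Local uniform exponential convergence is proven for $k\ge j^\star$, where $j^\star$ is the position of the last non-negative exponent, provided that the Riccati solution is bounded. Both hypotheses refer to the observer trajectory, which is not known in advance. It is suggested in [15] to obtain $j^\star$ from simulations of the plant. The dependence of the exponents and of the Riccati bound on the trajectory is left open there for general systems.

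The present work gives a necessary and sufficient condition in terms of the plant alone. For a compact chain transitive set $K$, let $d(K)$ be the smallest codimension of a uniformly contracted bundle over $K$ that is dominated by an invariant complement. The following is shown for every $C\ne0$ and almost every $f$.

* If $k\ge d(K)$, the observer converges locally near $K$ and has a finite noise gain, for almost every initial covariance.
* If $k<d(K)$, the gain from $(w,v)$ to $e$ is infinite for every initialization. If $K$ is asymptotically stable, this is also seen almost surely under random noise with full support.

The second statement is the main point, and it is not contained in the linearization along a given trajectory. Noise displaces $\hat x$, the displacement changes $Df(\hat x)$, and this turns the subspace in which the observer corrects. Without exponential separation, arbitrarily small turns accumulate until a direction that does not decay is left uncorrected. The difficulty is that noise reaches $\hat x$ only through the observer's own low-rank gain.

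That small coefficient perturbations mix non-separated directions goes back to Millionshchikov [11]. It explains the role of integral separation in QR methods [5], and it underlies the theorems that derive domination from $C^1$-robust dynamical properties [3, 10]. Here, the vector field is fixed and the perturbations have to be generated by the noise. The proof uses Selgrade's theorem [14] and the idea of realizing chains by small controls [4]. The genericity argument away from equilibria follows the jet method of observability theory [7].

The paper is organized as follows. Section 2 collects preliminaries, and Section 3 states the main theorem. Its two directions are proven in Sections 4 and 5. Section 6 contains examples, and Section 7 concludes the paper. Genericity of the assumptions is proven in the appendix.

*Notation:* The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. A measurable signal has *size* $\sigma$ if its norm never exceeds $\sigma$. The closed $r$-neighborhood of $K$ is $K_r$. The manifold of positive semidefinite $n\times n$ matrices of rank $k$ is $\mathcal P_k$. Nonzero vectors are also regarded as points of the projective space $\mathbb P^{n-1}$, where unit vectors $\varphi,\psi$ have the distance $\min\|\varphi\pm\psi\|$. Products carry the maximum metric.

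## 2. Preliminaries

### 2.1. The Extended Subspace Observer

In [15], equation (2b) is implemented as $P=QP_1Q^{\mathsf T}$, where $Q\in\mathbb R^{n\times k}$ has orthonormal columns and

$$\dot Q=AQ-QB_1,\qquad \dot P_1=B_1P_1+P_1B_1^{\mathsf T}-P_1\bar C^{\mathsf T}\bar CP_1+gI_k. \tag{3}$$

Here, $\bar C=CQ$ and $B_1=Q^{\mathsf T}AQ-S_1$, and the skew-symmetric matrix $S_1$ makes $B_1$ upper triangular.

By (3), the image of $P$ is transported by $\dot\xi=A\xi$. Hence, a solution of the adjoint equation

$$\dot\psi=-A^{\mathsf T}\psi \tag{4}$$

that lies in $\ker P$ at one time does so at all times. Such a solution is called an *uncorrected covector*. A solution of (2) with $y=C\hat x$ is called a *free motion*.

### 2.2. Chains and Exponential Separation

A $(\delta,T)$-*chain* of a flow $\phi$ consists of points $s_0,\dots,s_N$ and times $T_j\ge T$ with $\operatorname{dist}(\phi_{T_j}s_j,s_{j+1})\le\delta$. By inserting points, one may assume $T_j\le2T$.

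Throughout, $K$ is a compact invariant set of $\dot x=f(x)$ that is *chain transitive*: any two of its points are joined by $(\delta,T)$-chains in $K$ for all $\delta,T>0$. The $\omega$-limit set of every bounded trajectory has this property.

Let $\Phi(t,x)$ be the derivative of the time-$t$ map. A splitting $K\times\mathbb R^n=E_1\oplus\dots\oplus E_\ell$ into continuous invariant bundles is *exponentially separated*, or *dominated*, if there are $c,\mu>0$ with

$$\|\Phi(t,x)\xi'\|\le c\,\mathrm e^{-\mu t}\|\Phi(t,x)\xi\|$$

for all $t\ge0$, all $x\in K$ and all unit vectors $\xi\in E_i(x)$, $\xi'\in E_j(x)$ with $i<j$.

**Theorem 2.1** (Selgrade decomposition, [14], [4, Ch. 5]). *Every continuous linear skew-product flow on $K\times\mathbb R^n$ has a finest exponentially separated splitting, from which all others arise by grouping consecutive bundles. The projectivizations of its bundles are the chain recurrent components of the induced flow on $K\times\mathbb P^{n-1}$. In particular, any two points of one such projectivization are joined by $(\delta,T)$-chains for all $\delta,T>0$.*

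From now on, $E_1,\dots,E_\ell$ is the finest splitting for $\Phi$. Its exponents

$$\beta_i=\lim_{t\to\infty}\frac1t\ln\max_{x\in K}\big\|\Phi(t,x)|_{E_i(x)}\big\|$$

satisfy $\beta_1>\dots>\beta_\ell$.

**Definition 2.2** (separation index). Let $E^s=\bigoplus_{\beta_i<0}E_i$. The *separation index* of $K$ is $d(K)=n-\dim E^s$.

By Theorem 2.1, this is the number described in Section 1.1. If $E^s$ is trivial, then $d(K)=n$.

Let $W_i$ be the orthogonal complement of $\bigoplus_{j\ne i}E_j$. The pairing of $W_i$ with $E_i$ is uniformly nondegenerate, and it is preserved by $(\Phi^{-\mathsf T},\Phi)$. Hence, up to uniform constants,

$$\min_{\psi\in W_i(x),\,\|\psi\|=1}\|\Phi(t,x)^{-\mathsf T}\psi\|\asymp\big\|\Phi(t,x)|_{E_i(x)}\big\|^{-1}. \tag{5}$$

Likewise, the largest growth on $W_i$ is comparable to the reciprocal of the smallest growth on $E_i$. Duality therefore maps separated splittings to separated splittings, and $W_\ell,\dots,W_1$ is the finest one for (4).

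For $k<n$, let $i(k)$ be the smallest $i$ with $\dim(E_1\oplus\dots\oplus E_i)>k$. Then $k<d(K)$ is equivalent to $\beta_{i(k)}\ge0$.

**Lemma 2.3** (chains of covectors). *Let $k<n$, $x\in K$ and $P\in\mathcal P_k$. There is a unit vector $\psi\in\ker P$ such that, for all $\delta,T>0$, the point $(x,\psi)$ is joined to every point of $\mathbb PW_{i(k)}$ by a $(\delta,T)$-chain of the projective adjoint flow.*

*Proof.* Let $i=i(k)$. By counting dimensions, $\ker P$ contains a unit vector $\psi$ of $(W_1\oplus\dots\oplus W_i)(x)$. Arbitrarily close to $\psi$, this sum contains vectors with a nonzero $W_i$-component. Their orbits converge to $\mathbb PW_i$. A chain may jump onto such an orbit, follow it, jump into $\mathbb PW_i$, and continue by Theorem 2.1. ∎

## 3. The Minimal Observer Order

The following notion of noise tolerance is weak, since it involves only one initial state.

**Definition 3.1** (finite noise gain). The observer of order $k$ has a *finite noise gain on $K$* if there are an initial state $x(0)=\hat x(0)\in K$, $P(0)\in\mathcal P_k$ and constants $\Gamma,\rho>0$ such that all $w,v$ of size $\sigma\le\rho$ yield $\|e(t)\|\le\Gamma\sigma$ as long as $x$ stays in $K_\rho$.

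Two assumptions are used.

**(a1)** If a solution of $\dot\xi=Df(x(t))\xi$ along a trajectory in $K$ is bounded and satisfies $C\xi=0$ on $(-\infty,0]$, then $\xi=0$.

**(a2)** Let $(x,P)$ be a free motion in $K\times\mathcal P_k$, let $\psi\ne0$ be an uncorrected covector, and let $H=\sum_j\psi_jD^2f_j(x)$. If

$$\dot\xi=A\xi,\qquad\dot\lambda=-A^{\mathsf T}\lambda+H\xi,\qquad\psi^{\mathsf T}\xi=0,\qquad CP\lambda=0 \tag{6}$$

holds on $[0,\infty)$, then $\xi=0$ and $P\lambda=0$.

Assumption (a1) is a detectability condition. At an equilibrium, it is the Hautus test. Assumption (a2) is the dual form of a controllability condition: the innovation $y-C\hat x$ can move $\hat x$ within $\operatorname{im}P$ and, independently, turn $\psi$. Both assumptions hold for almost every system.

**Proposition 3.2** (genericity). *Fix $f$, $g>0$ and $C\ne0$. Let $h:\mathbb R^n\to\mathbb R^n$ range over the polynomial maps of degree at most $(n+1)(n+3)$.*

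*(i) For Lebesgue almost every $h$, the vector field $f+h$ satisfies (a1) and (a2) on every compact invariant set and for every $k$.*

*(ii) Let $K$ contain no equilibrium of $f$. For almost every sufficiently small $h$, the pull-back of $f$ by $\mathrm{id}+h$ satisfies (a1) and (a2) on the corresponding copy of $K$, for every $k$.*

The proof is given in the appendix. "Almost every vector field" is always meant in the sense of (i). The main result is the following.

**Theorem 3.3** (minimal order). *Let $K$ be compact, invariant and chain transitive, and let (a1) and (a2) hold. Then the following are equivalent.*

*(i) The observer of order $k$ has a finite noise gain on $K$.*

*(ii) $k\ge d(K)$.*

*(iii) For every $x(0)\in K$ and almost every $P(0)\in\mathcal P_k$, there are $\Gamma,\gamma,\rho>0$ such that, for $\|e(0)\|\le\rho$ and all $w,v$ of size $\sigma\le\rho$,*

$$\|e(t)\|\le\Gamma\big(\mathrm e^{-\gamma(t-s)}\|e(s)\|+\sigma\big),\qquad0\le s\le t, \tag{7}$$

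*as long as $x$ stays in $K_\rho$.*

*In particular, for $C\neq0$ and almost every vector field, the equivalence holds for all such $K$ and all $k$.*

*Proof.* If $k\ge d(K)$, almost every $P(0)$ satisfies $\operatorname{im}P(0)+E^s(x(0))=\mathbb R^n$. Hence, (ii) implies (iii) by Theorem 4.3. Clearly, (iii) implies (i). Finally, (i) implies (ii) by Theorem 5.2. ∎

## 4. Convergence Analysis

To cover inexact implementations, a term $u(t)$ may be added to the right-hand side of (2a), and $A=Df(\hat x)+\Delta(t)$ may be used in (2b). These *implementation errors* are zero unless they are mentioned.

A pair $(\hat x,A)$ is called an *$r$-pseudotrajectory* if $\hat x$ stays in $K_r$ and both $\dot{\hat x}-f(\hat x)$ and $A-Df(\hat x)$ have size $r$. The first lemma bounds the Riccati solution along all such pairs at once.

**Lemma 4.1** (Riccati bounds). *Let (a1) hold and let $\mathcal S\subset\mathcal P_k$ be compact. There are $r,p_1,p_2>0$ such that, along every $r$-pseudotrajectory, $P(0)\in\mathcal S$ implies $p_1\Pi\preceq P(t)\preceq p_2\Pi$ for $t\ge0$.*

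*Proof.* Suppose that there is no upper bound. For each large $j$, there is then a $1/j$-pseudotrajectory with a first time $t_j$ at which $\|P\|=j$. Since $P$ grows at most exponentially, $t_j\to\infty$.

Let $\eta$ be a unit eigenvector of $P(t_j)$ with eigenvalue $j$. Solve $\dot\lambda=-(A-PC^{\mathsf T}C)^{\mathsf T}\lambda$ with $\lambda(t_j)=\eta/j$, and put $\xi=P\lambda$. Equation (2b) gives

$$\dot\xi=A\xi+g\Pi\lambda,\qquad\frac{\mathrm d}{\mathrm dt}\lambda^{\mathsf T}P\lambda=\|C\xi\|^2+g\|\Pi\lambda\|^2 .$$

At $t_j$, one has $\lambda^{\mathsf T}P\lambda=1/j$ and $\|\xi\|=1$. Consequently, on $[0,t_j]$,

$$\|\xi\|^2\le\|P\|\,\lambda^{\mathsf T}P\lambda\le1,\qquad\int_0^{t_j}\big(\|C\xi\|^2+g\|\Pi\lambda\|^2\big)\,\mathrm dt\le\frac1j .$$

Shift $t_j$ to zero. By the Arzelà–Ascoli theorem, a subsequence of $(\hat x,\xi)$ converges locally uniformly on $(-\infty,0]$. The limit is a trajectory in $K$ together with a bounded solution of its variational equation, with $C\xi=0$ and $\|\xi(0)\|=1$. This contradicts (a1).

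For the lower bound, $Y=P_1^{-1}$ satisfies

$$\dot Y=-YB_1-B_1^{\mathsf T}Y+\bar C^{\mathsf T}\bar C-gY^2 .$$

Its largest eigenvalue $s$ obeys $\dot s\le2\|A\|s+\|C\|^2-gs^2$ almost everywhere and is therefore bounded. ∎

The next lemma is the cascade argument of [15], written in terms of covectors.

**Lemma 4.2** (linear error dynamics). *Let $A$ be bounded and let $p_1\Pi\preceq P\preceq p_2\Pi$. Suppose that there are $c,\mu>0$ such that all uncorrected covectors satisfy*

$$\|\psi(t)\|\ge c\,\mathrm e^{\mu(t-s)}\|\psi(s)\|,\qquad t\ge s. \tag{8}$$

*Then $\dot e=(A-PC^{\mathsf T}C)e$ is uniformly exponentially stable, with constants that depend only on these bounds, $C$ and $g$.*

*Proof.* Let $e_1=Q^{\mathsf T}e$ and $e_\perp=(I-\Pi)e$. The product $\psi^{\mathsf T}e$ is constant for every uncorrected covector. Hence, (8) gives $\|e_\perp(t)\|\le c^{-1}\mathrm e^{-\mu(t-s)}\|e(s)\|$.

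By (3), $\dot e_1=(B_1-P_1\bar C^{\mathsf T}\bar C)e_1+Ne_\perp$ with a bounded matrix $N$. It follows that

$$\frac{\mathrm d}{\mathrm dt}e_1^{\mathsf T}Ye_1=-\|\bar Ce_1\|^2-g\|Ye_1\|^2+2e_1^{\mathsf T}YNe_\perp\le-\frac{g}{2p_2}e_1^{\mathsf T}Ye_1+\frac2g\|Ne_\perp\|^2 .$$

Integration proves the claim. ∎

**Theorem 4.3** (robust convergence). *Let (a1) hold and let $k\ge d(K)$. Let $\mathcal Z\subset K\times\mathcal P_k$ be compact, with $\operatorname{im}P+E^s(x)=\mathbb R^n$ on $\mathcal Z$. Then there are $\Gamma,\gamma,\rho>0$ with the following property. If $(x(0),P(0))\in\mathcal Z$, $\|e(0)\|\le\rho$, and $w,v,u,\Delta$ have size $\sigma\le\rho$, then (7) holds as long as $x$ stays in $K_\rho$.*

*Proof.* First, (8) is established along pseudotrajectories. This is only needed for $k<n$.

Let $X=K\times\mathbb P^{n-1}$ and $W^s=\bigoplus_{\beta_i<0}W_i$. By assumption, $\ker P\cap E^s(x)^\perp=\{0\}$ on $\mathcal Z$. Hence, there is a compact set $Z\subset X$, disjoint from $\mathbb P((E^s)^\perp)$, that contains the directions of all these kernels and, for some $\theta>0$, the $2\theta$-neighborhood of $\mathbb PW^s$ in $X$.

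Under (4), the bundle $W^s$ is uniformly expanded and dominates its complement $(E^s)^\perp$. Thus, for some $T$, the time-$T$ map sends $Z$ into the $\theta/2$-neighborhood of $\mathbb PW^s$ and expands the corresponding covectors at least fourfold.

Now let $r\le\theta$ be small, and consider a solution of (4) along an $r$-pseudotrajectory. If $(\hat x,\psi)$ is within $r$ of $Z$ at some time, then, by continuous dependence, it is within $\theta$ of $\mathbb PW^s$ after time $T$, and $\|\psi\|$ has at least doubled. Since $\hat x\in K_r$, the pair is again within $r$ of $Z$. Induction gives (8) whenever $\|e(0)\|\le r$.

Decrease $r$ so that Lemma 4.1 applies. Consider the maximal interval on which $x\in K_\rho$, $\|e\|<\epsilon$ and $\|P\|<2p_2$. For small $\rho\le\epsilon$, the observer runs along an $r$-pseudotrajectory there. Hence, $\|P\|\le p_2$, and by Lemma 4.2 the transition matrix of $A-PC^{\mathsf T}C$ is bounded by $M\mathrm e^{-2\gamma(t-s)}$, with $M,\gamma$ independent of $\epsilon$ and $\rho$. The error satisfies

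$$\dot e=(A-PC^{\mathsf T}C)e+w-u-PC^{\mathsf T}v-\Delta e+\eta,\qquad\|\eta\|\le\kappa\|e\|^2, \tag{9}$$

with a constant $\kappa$. If $M\kappa\epsilon\le\gamma$, Gronwall's inequality gives (7). Finally, choose $\rho$ with $4\Gamma\rho\le\epsilon$. Then $\|e\|\le\epsilon/2$, so the interval can only end when $x$ leaves $K_\rho$. ∎

If $K$ is asymptotically stable, sufficiently small noise keeps $x$ in $K_\rho$, and (7) holds for all times.

## 5. Noise Amplification Below the Separation Index

### 5.1. Steering the Observer

The innovation $\nu=y-C\hat x$ is now regarded as a control input of the system

$$\dot{\hat x}=f(\hat x)+PC^{\mathsf T}\nu,\qquad\dot\psi=-Df(\hat x)^{\mathsf T}\psi, \tag{10}$$

with $P$ given by (2b). If $x(0)=\hat x(0)$, every input $\nu$ is produced by the noise

$$v=\nu,\qquad w=PC^{\mathsf T}\nu, \tag{11}$$

for which $x=\hat x$ at all times.

**Lemma 5.1** (local steering). *Let (a2) hold and let $\mathcal S'\subset\mathcal P_k$ be compact. There is $T_0$ such that for each $T\ge T_0$ there are $c,\delta_0>0$ with the following property.*

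*Let $(x^\circ,P^\circ)$ be a free motion starting in $K_{\delta_0}\times\mathcal S'$, and let $\psi^\circ$ be an uncorrected covector with $\|\psi^\circ(0)\|=1$. Let $\tau\in[T,2T]$, $a\in\operatorname{im}P^\circ(\tau)$ and $b\perp\psi^\circ(\tau)$, with $s=\|a\|+\|b\|\le\delta_0$. Then there is an input $\nu$ of size $cs$ for which the solution of (10) with the same initial values satisfies*

$$\|\hat x(\tau)-x^\circ(\tau)-a\|\le cs^2,\qquad\operatorname{dist}\big(\psi(\tau),\psi^\circ(\tau)+b\big)\le cs^2,$$

*where the second distance is projective.*

*Proof.* The linearization of (10) at $\nu=0$ is

$$\dot\varepsilon=A\varepsilon+P^\circ C^{\mathsf T}\nu,\qquad\dot\chi=-A^{\mathsf T}\chi-H\varepsilon,\qquad\varepsilon(0)=\chi(0)=0 .$$

It does not involve the variation of $P$, and $\varepsilon$ stays in $\operatorname{im}P^\circ$. If $(\lambda,\xi)$ satisfies the first three equations of (6), the symmetry of $H$ gives

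$$\frac{\mathrm d}{\mathrm dt}\big(\lambda^{\mathsf T}\varepsilon+\xi^{\mathsf T}\chi\big)=(CP^\circ\lambda)^{\mathsf T}\nu. \tag{12}$$

Adding an uncorrected covector to $\lambda$ does not affect (12). Modulo these covectors, a solution is determined by $(\Pi\lambda,\xi)$ at any one time.

By (a2), $CP^\circ\lambda$ does not vanish identically if $x^\circ(0)\in K$ and $(\Pi\lambda,\xi)\neq0$. The normalized initial data form a compact set. Hence, there are $T_0,c_0>0$ with

$$\int_0^{T_0}\|CP^\circ\lambda\|^2\,\mathrm dt\ge c_0\big(\|\Pi\lambda\|^2+\|\xi\|^2\big)\big|_{t=0},$$

and this persists for $x^\circ(0)$ near $K$. With a smaller constant, the right-hand side may be evaluated at $\tau\in[T,2T]$.

Consider the map that sends $\nu$ to $\varepsilon(\tau)$ and to the component of $\chi(\tau)$ orthogonal to $\psi^\circ(\tau)$. By (12) and the last inequality, its Gramian is uniformly positive definite on $\operatorname{im}P^\circ(\tau)\times\psi^\circ(\tau)^\perp$. The minimum-energy input that reaches $(a,b)$ has the form $CP^\circ\lambda$ and size $O(s)$. For this input, Taylor expansion gives

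$$\hat x(\tau)=x^\circ(\tau)+a+O(s^2),\qquad\psi(\tau)=(1+O(s))\psi^\circ(\tau)+b+O(s^2),$$

with uniform constants and a scalar factor $1+O(s)$. Dividing by this factor proves the claim. ∎

### 5.2. Infinite Noise Gain

Lemma 5.1 gives no control over the motion of $\hat x$ transverse to $\operatorname{im}P$. The key observation is that a finite noise gain would force this motion to contract. Every chain could then be followed, including one that ends at a covector along which there is no such contraction.

**Theorem 5.2** (infinite noise gain). *Let (a1) and (a2) hold and let $k<d(K)$. For every compact $\mathcal S\subset\mathcal P_k$ and all $\Gamma,\rho>0$, there is $\sigma_0>0$ with the following property.*

*Let $0<\sigma\le\sigma_0$, let $P(0)\in\mathcal S$, and let $\hat x(0)$ be arbitrary. Suppose that the noise-free trajectory of $x(0)$ stays in $K_{\sigma_0}$ and converges to $K$; this includes $x(0)\in K$. Then there are $w,v$ of size $\sigma$ and a time $t$ such that $\|e(t)\|>\Gamma\sigma$ and $x\in K_\rho$ on $[0,t]$.*

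*Proof.* Take $r,p_1,p_2$ from Lemma 4.1, and let $\mathcal S'=\{P\in\mathcal P_k:p_1\Pi\preceq P\preceq p_2\Pi\}$. One may assume $\rho\le r/2$. Let $M$ bound $\|Df\|$ on $K_r$, take $T_0$ from Lemma 5.1, and fix $T\ge\max\{1,T_0\}$ with

$$\frac{\mathrm e^{-M}}{\Gamma+1}\,\mathrm e^{(T-1)/(\Gamma+1)}\ge4. \tag{13}$$

All constants in $O(\cdot)$ depend only on the data fixed so far, and $\sigma_0$ is taken small in terms of these data.

Call a solution from the given initial state *admissible* if its noise has size $\sigma$ and $x$ stays in $K_\rho$. Assume, for a contradiction, that $\|e\|\le\Gamma\sigma$ on all admissible solutions. As long as $\|P\|\le2p_2$, such a solution has $\dot{\hat x}-f(\hat x)=O(\sigma)$, so Lemma 4.1 applies. By continuity, $P\in\mathcal S'$ on all admissible solutions.

*Step 1: Uncorrected covectors grow.* Choose $\rho_1>0$ such that noise-free trajectories starting in $K_{\rho_1}$ stay in $K_{\rho/2}$ on $[0,2T]$. Suppose that an admissible solution reaches a state with $\hat x\in K_{\rho_1}$. Reset the time to zero, and let $(x^\circ,P^\circ)$ be the free motion starting at $(\hat x,P)$. It is claimed that its uncorrected covectors satisfy

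$$\|\psi(t)\|\ge4\|\psi(0)\|,\qquad T\le t\le2T. \tag{14}$$

Normalize $\psi$ so that $\|\psi(0)\|=1$ and $\psi(0)^{\mathsf T}e(0)\ge0$. Continue the solution with $v=0$ and $w=\sigma\psi/\|\psi\|$. On $[0,2T]$, the state $(x,\hat x,P)$ stays within $O(\sigma)$ of $(x^\circ,x^\circ,P^\circ)$, so the continuation is admissible. Since $\psi^{\mathsf T}P^\circ=0$,

$$\frac{\mathrm d}{\mathrm dt}\psi^{\mathsf T}e=\psi^{\mathsf T}\Big(f(x)-f(\hat x)-Df(x^\circ)e-(P-P^\circ)C^{\mathsf T}Ce+w\Big)=\big(\sigma+O(\sigma^2)\big)\|\psi\| .$$

Let $J(t)=\int_0^t\|\psi\|\,\mathrm ds$. Integrating and using $\|e\|\le\Gamma\sigma$ gives

$$J(t)\le(\Gamma+1)\|\psi(t)\|=(\Gamma+1)\dot J(t).$$

Since $J(1)\ge\mathrm e^{-M}$, it follows that $J(t)\ge\mathrm e^{-M}\mathrm e^{(t-1)/(\Gamma+1)}$ for $1\le t\le 2T$. Together with (13), this proves (14).

*Step 2: The error can be set to zero.* The noise-free solution is admissible, and Step 1 applies to all of its states. Over a time interval of length $T$, its uncorrected covectors differ from those of the free motion by a relative error $O(\sigma)$. Hence, they at least double. Lemma 4.2 applies with constants independent of $\sigma$, and the remainder in (9) is $O(\sigma)\|e\|$. Therefore, $e(t)\to0$.

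At a late time $t_1$, prescribe $e(t)=(t_1+1-t)e(t_1)$ on $[t_1,t_1+1]$. This is achieved by $v=0$ and

$$w=\dot e+f(\hat x)-f(\hat x+e)+PC^{\mathsf T}Ce=O(\|e(t_1)\|).$$

Since $x(t_1)$ approaches $K$, for every $\delta>0$ there is an admissible solution that ends in a state with $x=\hat x\in K_\delta$.

*Step 3: Chains can be followed.* Let $i=i(k)$. There is $(x^\ast,\varphi^\ast)\in\mathbb PW_i$ whose covector grows by a factor of at most $2$ in time $T$. Otherwise, (5) would give $\beta_i<0$, contrary to $k<d(K)$.

Put $\delta=\sigma/c_1$, with a constant $c_1\ge1$ chosen below. Let $(\hat x_0,P_0)$ be the observer state from Step 2, and choose $x_0\in K$ within $\delta$ of $\hat x_0$. Lemma 2.3 gives a unit vector $\varphi_0\in\ker P_0$ and a $(\delta,T)$-chain $(x_j,\varphi_j)$, $0\le j\le N$, with times $T_j\in[T,2T]$, that ends at $(x^\ast,\varphi^\ast)$.

It is shown by induction that an admissible solution reaches a state $x=\hat x=\hat x_j$ whose covariance has a unit vector $\psi_j$ in its kernel, with

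$$\|\hat x_j-x_j\|\le2\delta,\qquad\operatorname{dist}(\psi_j,\varphi_j)\le\delta. \tag{15}$$

This holds for $j=0$. Given (15), let $x^\circ$, $\Pi^\circ$ and $\psi^\circ$ be the values reached by the free motion after time $T_j$. Then

$$x_{j+1}-x^\circ=\Phi(T_j,\hat x_j)(x_j-\hat x_j)+\zeta,\qquad\|\zeta\|\le\delta+O(\delta^2).$$

By duality, (14) says that $\|(I-\Pi^\circ)\Phi(T_j,\hat x_j)\|\le1/4$. Hence,

$$\|(I-\Pi^\circ)(x_{j+1}-x^\circ)\|\le\tfrac32\delta+O(\delta^2).$$

Let $a=\Pi^\circ(x_{j+1}-x^\circ)$, so that $a=O(\delta)$. Since $\operatorname{dist}(\psi^\circ,\varphi_{j+1})=O(\delta)$, there is $b\perp\psi^\circ$ with $b=O(\delta)$ such that $\psi^\circ+b$ is parallel to $\varphi_{j+1}$. Lemma 5.1 provides an input of size $O(\delta)$ that leads to

$$\|\hat x_{j+1}-x_{j+1}\|\le\tfrac32\delta+O(\delta^2),\qquad\operatorname{dist}(\psi_{j+1},\varphi_{j+1})=O(\delta^2).$$

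This gives (15) for $j+1$. The noise (11) has size $O(\delta)$, and $x=\hat x$ stays within $O(\delta)$ of $K$. Thus, the extended solution is admissible if $c_1$ is large enough. None of the constants depends on $j$ or $N$, because every step starts with $P\in\mathcal S'$.

Finally, (15) for $j=N$ shows that $\psi_N$ grows by a factor of at most $2+O(\delta)<4$ in time $T$. This contradicts (14). ∎

The noise in this proof is carefully chosen, but random noise eventually has the same effect.

**Corollary 5.3** (random noise). *Let (a1) and (a2) hold, let $k<d(K)$, and let $K$ be asymptotically stable. Fix $x(0)\in K$, $P(0)\in\mathcal P_k$ and $\Gamma>0$. Let the restrictions of $(w,v)$ to the intervals $[j,j+1)$ be independent and identically distributed, and let the support of their law in $L^1$ consist of all pairs of signals of size $\sigma$. If $\sigma>0$ is sufficiently small, then $\sup_t\|e(t)\|>\Gamma\sigma$ almost surely.*

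*Proof.* Define $r$ and $\mathcal S'$ as above for $\mathcal S=\{P(0)\}$, and apply Theorem 5.2 with $\mathcal S'$ as the set of initial covariances. By asymptotic stability, its condition on $x(0)$ holds on a compact neighborhood $U\subset K_{r/2}$ of $K$, and small noise keeps $x$ in $U$. Until $\|e\|$ exceeds $\Gamma\sigma$, the state therefore lies in the compact set given by $x\in U$, $\|e\|\le\Gamma\sigma$ and $P\in\mathcal S'$.

From each state of this set, some noise produces $\|e\|>\Gamma\sigma$ in finite time. This persists for nearby states and for noise that is close in $L^1$. A finite covering gives an integer $L$ and a number $q>0$ such that, from each state of the set, the bound is exceeded within time $L$ with probability at least $q$. The probability that it is not exceeded up to time $jL$ is thus at most $(1-q)^j$. ∎

### 5.3. Loss of Track

If implementation errors are admitted and $\beta_{i(k)}$ is positive, the error reaches a level that does not depend on the size of the perturbations. Assumption (a2) is not needed for this. The use of unstable manifolds follows the analysis of transverse instability in [1].

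**Theorem 5.4** (loss of track). *Let (a1) hold, let $k<n$ and let $\beta_{i(k)}>0$. Fix $x(0)=\hat x(0)\in K$, $P(0)\in\mathcal P_k$ and $\rho>0$. There is $\epsilon_0>0$ such that, for every $\sigma>0$, some $w,u,\Delta$ of size $\sigma$ produce $\|e\|\ge\epsilon_0$ before $x$ leaves $K_\rho$.*

*Proof.* Let $i=i(k)$ and $v=0$. A $(\delta,1)$-chain from Lemma 2.3 can be interpolated by a curve $(\hat x,\psi)$ within $O(\delta)$ of $K$ such that $\dot{\hat x}-f(\hat x)=O(\delta)$ and $\zeta:=\dot\psi+Df(\hat x)^{\mathsf T}\psi=O(\delta)\|\psi\|$. The choice

$$w=u=\dot{\hat x}-f(\hat x),\qquad\Delta=-\psi\zeta^{\mathsf T}/\|\psi\|^2$$

realizes this curve with $e=0$ and $\psi\in\ker P$. By Lemma 4.1, $P$ stays in a fixed compact subset of $\mathcal P_k$.

Let $\mathcal R$ be the set of limits of triples $(x,P,\psi)$, with $\psi\in\mathbb P\ker P$, that are reached with $e=0$ along $r_j$-pseudotrajectories as $r_j\to0$. This set is compact and forward invariant under the free motion. Its projection to $K\times\mathbb P^{n-1}$ contains $\mathbb PW_i$.

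By (5), for each $t$, some orbit in $\mathcal R$ has $\|\psi(t)\|\le c\,\mathrm e^{-\beta_it}\|\psi(0)\|$. The logarithmic derivative of $\|\psi\|$ is a continuous function on $\mathcal R$. Averaging along these orbits and passing to an ergodic component yields an invariant probability measure on $\mathcal R$ for which $\psi$ almost surely has exponent at most $-\beta_i$.

Map this measure by $(x,P,\psi)\mapsto(x,x,P)$ to the state space of the noise-free flow $\phi$ of (1), (2). Along $e=0$, the linearization of $\phi$ conserves $\psi^{\mathsf T}\delta e$, where $\delta e$ is the variation of the error. Every tangent vector with $\psi^{\mathsf T}\delta e\ne0$ thus has a positive exponent. Hence, the Oseledets spaces with non-positive exponents lie in the hyperplane $\psi^{\mathsf T}\delta e=0$, and the unstable space does not.

The unstable manifold theorem [13] applies to smooth flows with a compactly supported invariant measure. It states that almost every point $s$ lies in a $C^1$ disc, tangent to its unstable space, whose points $s'$ satisfy $\operatorname{dist}(\phi_{-t}s',\phi_{-t}s)\le c\,\mathrm e^{-\mu t}\operatorname{dist}(s',s)$ for $t\ge0$ and some $c,\mu>0$. Choose such a point $s'$ with $\epsilon_0:=\|e(s')\|>0$, so close to $s$ that $x\in K_{\rho/2}$ on its backward orbit.

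For large $t$, the point $\phi_{-t}s'$ is arbitrarily close to states that are reached with arbitrarily small perturbations. The remaining gap can be closed in unit time, because $w,u,\Delta$ generate every small perturbation of the vector field of $\phi$. Indeed, a tangent vector $E$ of $\mathcal P_k$ at $P$ equals $\Delta P+P\Delta^{\mathsf T}$ for $\Delta=(I-\Pi/2)EP^+$, with the pseudoinverse $P^+$. The unperturbed flow then leads to $s'$. ∎

## 6. Examples

**Example 6.1** (Lorenz attractor). Consider the Lorenz system with the classical parameters $10$, $28$, $8/3$ and the output $y=x_1$. Its attractor is transitive and has a uniformly contracted line bundle that is dominated by a two-dimensional complement [12, 17]. Hence, $d(K)\le2$.

If $\xi_1=0$ on $(-\infty,0]$, then $\dot\xi_1=10(\xi_2-\xi_1)$ gives $\xi_2=0$. Thus, $\dot\xi_3=-\frac83\xi_3$, and a bounded solution vanishes. So (a1) holds, and Theorem 4.3 applies to the observer of order two.

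**Example 6.2** (three non-negative exponents, full order required). Let $n\ge5$ and $x=(m,q,z)\in\mathbb R^3\times\mathbb R^2\times\mathbb R^{n-5}$, with

$$\begin{aligned}\dot m&=(m_2m_3,\,-2m_1m_3,\,m_1m_2)+\tfrac14(1-\|m\|^2)m,\\ \dot q&=(-q_2,\,q_1)+\tfrac14(1-\|q\|^2)q,\\ \dot z&=-\tfrac12z.\end{aligned}$$

The set $K=S^2\times S^1\times\{0\}$ is asymptotically stable and contains no equilibrium. On $K$, the flow is the product of a free rigid body and a rotation. It preserves volume and $K$ is connected, so $K$ is chain transitive.

Every rigid-body trajectory is an equilibrium, is periodic, or converges exponentially to a saddle $(0,\pm1,0)$. By the theorems of Floquet and Levinson, applied to each block, the variational equation along any trajectory in $K$ is reducible on $[0,\infty)$ to constant coefficients. The real parts of the eigenvalues are

$$\big(1,\,0,\,-\tfrac12,\dots,-\tfrac12,\,-1\big)\qquad\text{or}\qquad\big(0,\,0,\,0,\,-\tfrac12,\dots,-\tfrac12\big).$$

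The first list belongs to the saddles and their separatrices, and the second to all other trajectories. For almost every initial frame, these are the Bohl exponents of the QR decomposition, in this order. Thus, $j^\star\le3$ along every trajectory in $K$.

An exponentially separated splitting after position $j$ requires a gap at $j$ in both lists. The gaps are at $\{1,2,n-1\}$ and $\{3\}$, respectively. Hence, $\ell=1$, $\beta_1\ge1$ and $d(K)=n$.

All these properties are invariant under smooth coordinate changes. Fix any $C\ne0$, for instance $C=I_n$. By Proposition 3.2(ii), assumptions (a1) and (a2) hold after almost every small polynomial coordinate change. For the resulting system, the observer of order $n$ has a finite noise gain, and no observer (2) of smaller order has one.

This does not contradict the convergence theorem of [15], whose hypotheses refer to the observer trajectory. It shows that, in the presence of noise, the value $j^\star$ of plant trajectories is not a safe choice for $k$, even if it is computed exactly.

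## 7. Conclusions and Outlook

For almost every smooth autonomous system with a nonzero linear output, the extended subspace observer has a finite noise gain on a compact chain transitive set exactly if its order is at least the separation index of that set. An order reduction with this guarantee is therefore possible only if the set has a dominated, uniformly contracted bundle. In that case, convergence and the Riccati bounds follow from properties of the plant and a transversal initialization.

The lower bound concerns the observer (2), whose subspace follows the tangent dynamics. It does not apply to algorithms that renew this subspace by other means. It remains open whether measurement noise alone suffices in Theorem 5.2, and whether the loss of track in Theorem 5.4 occurs without implementation errors. The proofs give no rate for the time that random noise needs to cause a large error. Estimating this time, and determining $d(K)$ for the Lorenz'96 model, are natural next steps.

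## Appendix A. Proof of Proposition 3.2

Both assumptions are conditions on individual trajectories, so equilibria can be treated separately. Fix $k$ and a nonzero row $c^{\mathsf T}$ of $C$. In the computations, $f$ denotes the perturbed vector field. For solutions of the differential equations in (6), the vector $\zeta=P\lambda$ satisfies

$$\dot\zeta=(A-PC^{\mathsf T}C)\zeta+g\Pi\lambda+PH\xi. \tag{16}$$

### A.1. Trajectories Other Than Equilibria

Consider three scalar outputs along a free motion through a point $x$ with $f(x)\neq0$. Their $j$-th time derivatives, $j\ge1$, are smooth functions of the initial data and of the Taylor coefficients of $f$ at $x$. Differentiating (6) and (16) shows that the highest derivative of $f$ occurs only in the following term.

| Case | Initial data | Output | Highest term of the $j$-th derivative |
|---|---|---|---|
| A | $\xi\ne0$ | $c^{\mathsf T}\xi$ | $c^{\mathsf T}D^jf[f,\dots,f,\xi]$ |
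| B | $P,\lambda$ with $P\lambda\ne0$, and $\xi=0$ | $c^{\mathsf T}P\lambda$ | $c^{\mathsf T}D^jf[f,\dots,f,P\lambda]$ |
| C | $P,\lambda,\psi,\xi$ with $Pc,\psi,\xi\ne0$ | $c^{\mathsf T}P\lambda$ | $\psi^{\mathsf T}D^{j+1}f[f,\dots,f,\xi,Pc]$ |

A symmetric product of nonzero vectors is nonzero. Each listed term is therefore a nonzero linear form in the highest derivative. By this triangular structure, the first $M$ time derivatives define a submersion from the $(M+1)$-jets with $f(x)\ne0$ to $\mathbb R^M$.

Take $M=n^2+4n+1$. In (i), the map from $h$ to the $(M+1)$-jet at $x$ is a submersion.

The same holds in (ii). Varying $h$ in the direction $h_1$ changes the pulled-back field by $Df\,Z-DZ\,f$, where $Z=(I+Dh)^{-1}h_1$ has an arbitrary $(M+2)$-jet. In flow-box coordinates, this variation is $-\partial_1Z$, whose $(M+1)$-jet is arbitrary.

In each case, the triples consisting of $h$, $x$ and initial data for which all $M$ derivatives vanish thus form a submanifold of codimension $M$. The point $x$ and the initial data have fewer than $M$ dimensions together. Hence, this submanifold projects to a null set of polynomials $h$.

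Outside these null sets, none of the outputs vanishes on an interval. Case A gives (a1), and it shows that $Pc\ne0$ at some time. Case C then excludes solutions of (6) with $\xi\ne0$. Case B excludes those with $\xi=0$ and $P\lambda\ne0$. This proves (ii), and it proves (i) away from equilibria.

### A.2. Equilibria

By Sard's theorem, all equilibria are nondegenerate for almost every $h$. The pairs $(h,x)$ with $x$ a nondegenerate equilibrium form a manifold. It projects to $h$ by a local diffeomorphism, and it maps to $(A,D^2f)$ by a submersion. It thus suffices to verify (a1) and (a2) at an equilibrium for almost every $(A,D^2f)$.

*Normal form.* Write $A=S\Lambda S^{-1}$, where $\Lambda$ is real and block diagonal, with eigenvalues $\alpha_m$ or $\alpha_m\pm\mathrm i\omega_m$ in the $m$-th block. It is enough to consider almost every $(S,\alpha,\omega)$. One may therefore assume that all $\alpha_m$ and $\omega_m$ are rationally independent and that $c^{\mathsf T}$ annihilates no eigenvector. Then $(A,c^{\mathsf T})$ is observable, so (a1) holds. By Lemma 4.1, every free motion stays in a compact subset of $\mathcal P_k$.

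Let $F_m$ be the invariant line or plane of the $m$-th block, and let $R(t)$ act on $F_m$ as $\mathrm e^{-\alpha_mt}\mathrm e^{At}$. As $t\to\infty$, $R(t)$ accumulates at every element of the torus $\mathbb T$ of blockwise rotations. This torus depends only on $S$.

No eigenvalue of $A$ is a sum of two eigenvalues. Hence,

$$G[A\xi,\eta]+G[\xi,A\eta]-AG[\xi,\eta]=D^2f[\xi,\eta]$$

defines a linear bijection between $D^2f$ and symmetric bilinear maps $G$. The vector that represents $\psi^{\mathsf T}G[\xi,\cdot\,]$ solves the equation for $\lambda$ in (6). Any solution of (6) therefore satisfies

$$c^{\mathsf T}P\lambda_0+\psi^{\mathsf T}G[\xi,Pc]=0, \tag{17}$$

and likewise for the other rows of $C$, with a solution $\lambda_0$ of (4). Suppose that (a2) fails, so that $\xi\ne0$ or $P\lambda_0\ne0$.

*Asymptotics.* Every nonzero solution of $\dot\xi=A\xi$ has the form $\mathrm e^{\alpha_mt}(R(t)\bar\xi+o(1))$, with a nonzero leading component $\bar\xi\in F_m$. Similarly, $\psi=\mathrm e^{-\alpha_{m'}t}(R(t)^{-\mathsf T}\bar\psi+o(1))$, where $\bar\psi\ne0$ annihilates all blocks except $F_{m'}$.

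By Gaussian elimination, $\operatorname{im}P$ has a basis of solutions $\eta_1,\dots,\eta_k$ with linearly independent leading components. Their span $V$ is a sum of subspaces of the blocks. Moreover, $\bar\psi\perp V$ and $R(t)^{-1}\operatorname{im}P(t)\to V$.

The numbers $\lambda_0^{\mathsf T}\eta_j$ are constant. If $P\lambda_0\ne0$, let $\alpha_\ast$ be the smallest growth rate of an $\eta_j$ with $\lambda_0^{\mathsf T}\eta_j\ne0$. Then

$$\mathrm e^{\alpha_\ast t}\,\Pi\lambda_0=q(R(t))+o(1).$$

Here, $q(R)\in RV$ is defined by $q(R)^{\mathsf T}R\eta=\vartheta(\eta)$ for $\eta\in V$, and $\vartheta$ is a nonzero linear form on $V$ that vanishes on all blocks except the one with rate $\alpha_\ast$.

The two terms of (17) have the exponential rates $-\alpha_\ast$ and $\alpha_m-\alpha_{m'}$. These differ by rational independence. Divide by the larger exponential, or by the only one present, and shift time by $t_j\to\infty$. The times can be chosen such that $P(t_j)$ converges and $R(t_j)$ tends to a prescribed element of $\mathbb T$. In the limit, all leading components are rotated by this element. One may thus assume that, up to scalar factors, $(V,\vartheta)$ in Case 1 below, or $(V,\bar\psi)$ in Case 2, belongs to a finite list that depends only on $S$.

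The limit $P_\infty$ solves (2b) on $\mathbb R$, has the image $R(t)V$, and stays in a compact subset of $\mathcal P_k$. It is determined by $A$ and $V$. Indeed, the difference $D$ of two such solutions $P,\tilde P$ satisfies

$$\dot D=(A-PC^{\mathsf T}C)D+D(A-\tilde PC^{\mathsf T}C)^{\mathsf T}.$$

Both flows contract the common image uniformly, by the proof of Lemma 4.2 with $e_\perp=0$. Since $D$ is bounded on $\mathbb R$, it vanishes.

*Case 1: The first term of (17) dominates.* By (16), the bounded function $\zeta=P_\infty\,q(R(t))$ satisfies

$$C\zeta=0,\qquad\dot\zeta=(A+\alpha_\ast I)\zeta+g\,q(R(t)).$$

Let $q_l\ne0$ be a Fourier coefficient of $q$ on $\mathbb T$. It does not depend on $(\alpha,\omega)$. Averaging the differential equation against $\mathrm e^{-\mathrm i(l\cdot\omega)t}$ gives

$$c^{\mathsf T}\big((\mathrm i\,l\cdot\omega-\alpha_\ast)I-A\big)^{-1}q_l=0 .$$

In the eigenbasis of $A$, the left-hand side is a sum of fractions. Their numerators are independent of $(\alpha,\omega)$ and are not all zero. Their denominators are $\mathrm i\,l\cdot\omega-\alpha_\ast-\mu$, where $\mu$ runs through the eigenvalues. These are pairwise non-proportional linear forms in $(\alpha,\omega)$. The sum is therefore a nonzero rational function. For fixed $S$, Case 1 occurs only on a null set of $(\alpha,\omega)$.

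*Case 2: The second term of (17) dominates.* Let $\eta=P_\infty c$ and $\psi_\infty=R^{-\mathsf T}\bar\psi$. The nonzero vector $\bar\xi\in F_m$ is annihilated by all linear forms

$$L_t:\ \xi\mapsto\psi_\infty(t)^{\mathsf T}G[R(t)\xi,\eta(t)]$$

on $F_m$. For each entry of the finite list, $\eta$ and $\psi_\infty$ do not depend on $G$. By observability, $\eta\ne0$ at two distinct nearby times $t_1,t_2$.

Take $G[\xi,\eta]=(a^{\mathsf T}\xi)(a^{\mathsf T}\eta)\,b$ with generic vectors $a$ and $b$. Then $L_{t_j}$ is a nonzero multiple of $a^{\mathsf T}R(t_j)|_{F_m}$. These two forms span the dual of $F_m$, because on a plane $R(t_2-t_1)$ is a rotation by a small nonzero angle. The failure of this spanning property is an algebraic condition on $G$, so it holds only on a null set. For fixed $A$, Case 2 is thus excluded for almost every $G$.

Hence, (a2) holds at the equilibrium for almost every $(A,D^2f)$. ∎
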